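# Identifying Generalization at Any Scale in Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds compare a perturbed solution with a prior fixed before training. Flatness measured in a small neighborhood is therefore charged either the number of parameters or the squared weight norm over the perturbation variance. We prove that for every model that is a polynomial of degree $D$ in its weights, the prior may be centered at the trained weights, with any variance. The bound holds for every data distribution and does not involve the number of parameters. The price is a factor multiplying the change in the training outputs, roughly the $D$-th power of the weight norm over the perturbation level. We show that the exponent $D$ is optimal, and that no exponent works for ReLU or sigmoid units. As consequences, we bound the test loss by the local entropy of the solution, and by the number of large Hessian eigenvalues along its valley.

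**Keywords:** generalization, PAC-Bayes, local entropy, Hessian, polynomial networks.

## 1 Introduction

Deep models often generalize with far more parameters than samples, even though the same architectures can fit random labels (Zhang et al., 2017). An explanation must therefore use some property of the solution that training finds. A long-standing candidate is flatness: a solution should generalize if a large fraction of the nearby weights behave in the same way on the training set (Hochreiter and Schmidhuber, 1997; Keskar et al., 2017). Chaudhari et al. (2017) measure this fraction by the local entropy, and optimize it directly.

The main theoretical support comes from PAC-Bayes (Langford and Caruana, 2001; Dziugaite and Roy, 2017; Neyshabur et al., 2017). Wang et al. (2018) ask how generalization depends on the local smoothness of a solution. They answer with a bound involving the Hessian, its Lipschitz constant and the scales of the parameters. With $m$ parameters and $n$ samples, that bound is at least of order $\sqrt{m/n}$, however flat the solution is. Later bounds refine the sharpness term but keep a prior fixed in advance (Tsuzuku et al., 2020; Foret et al., 2021; Ju et al., 2022). They pay for the location of the neighborhood as well as for its shape. This leads to the following question:

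*Can flatness in an arbitrarily small neighborhood certify generalization, without paying for where the neighborhood is?*

We show that it can for all models that are polynomial in their weights, and we determine how precise the flatness must be. Let $w$ be the trained weights, $\sigma\le\|w\|$ any perturbation level, and $Q$ any posterior. Let $d(v)$ be the root mean square change in the training outputs when $w$ is replaced by $v$. For every fixed $\theta\in(0,1]$, Theorem 7 gives, for a 1-Lipschitz loss,

$$
\mathbb E_Q L(v)\le \hat L(w)+O\Big(\big(2\|w\|/\sigma\big)^{(1+\theta)D}\,\mathbb E_Q d(v)\Big)+\tilde O\left(\sqrt{\frac{KL\big(Q\,\|\,N(w,\sigma^2I)\big)+1}{n}}\right).
$$

The hidden logarithms involve only $n$, $D$, $\|w\|/\sigma$ and the confidence level. To our knowledge, this is the first bound with a prior centered at the solution that is free of $m$ and needs neither held-out data nor a condition on the training algorithm.

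## 2 Real Valley vs. Complex Valley: A Toy Example

A small example shows the difficulty. Take $f(v,x)=\|v-x\|^2-1$ on $\mathbb R^m$ with the loss $\min(1,|f|)$, and suppose every input equals one unknown point $x^*$ with $\|x^*\|\le4$. The minima form a unit sphere around $x^*$. This valley has only one sharp direction, and every minimum generalizes.

No prior $\pi$ fixed in advance can detect this. Averaging over $x^*$ shows that for some $x^*$, the ball of radius 2 around it has prior mass at most $2^{-m}$. Every posterior with training loss at most $1/2$ then has $KL(Q\|\pi)\ge(m/2-1)\log2$. Enlarging the perturbation does not help, because the valley is bounded.

In contrast, $N(x^*,I/m)$ gives mass $\Omega(\epsilon)$ to the set $\{|f|\le\epsilon\}$. Conditioning on this set with $\epsilon=n^{-1}(8\sqrt m)^{-4}$, Theorem 7 bounds the test loss by $O(\log^2(2mn/\delta)/n)$.

The proof exploits the fact that the valley is unbounded over the complex numbers. It contains $x^*+(\cosh T,\,i\sinh T,\,0,\dots,0)$ for every $T$, and far along it the center no longer matters. Complex weights appear only in the analysis. All posteriors in our results are real.

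Section 3 reviews the background. Section 4 states the assumptions and connects small perturbations with large ones. Section 5 gives the main bound, and Section 6 shows that its exponent is optimal. Section 7 derives two generalization metrics. Proofs are in the appendix.

## 3 Model Generalization Theory

The samples $(x_i,y_i)$, $i\le n$, are i.i.d. from an arbitrary distribution. For a real-valued model $f(v,x)$ with weights $v\in\mathbb R^m$ and a loss $l\in[0,1]$, write

$$
L(v)=\mathbb E\,l(f(v,x),y),\qquad \hat L(v)=\frac1n\sum_i l(f(v,x_i),y_i).
$$

Throughout, $C$ is an absolute constant that may change from line to line, and $\delta\in(0,1)$. Norms are Euclidean or Frobenius unless stated otherwise.

### 3.1 Uniform Convergence

We use two classical facts. First, $N$ real polynomials of degree at most $D$ in $p$ variables have at most $(CND)^p$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Second, suppose a family of events induces at most $\Pi$ subsets on any $2n$ points, and let $\mathbb P_n$ be the empirical measure. Then with probability at least $1-4\Pi e^{-n\alpha/4}$, every event $A$ in the family satisfies

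$$
\mathbb P(A)\le \mathbb P_n(A)+\sqrt{\alpha\,\mathbb P(A)},\qquad\text{and hence}\qquad \mathbb P(A)\le2\mathbb P_n(A)+\alpha \tag{1}
$$

(Anthony and Shawe-Taylor, 1993). Applied to the whole weight space, these facts give bounds that grow with $m$ (Goldberg and Jerrum, 1995). We apply them only to low-dimensional subspaces.

### 3.2 PAC-Bayes

The following form of the PAC-Bayes theorem (McAllester, 1999) is the one used by Wang et al. (2018).

**Theorem 1 (PAC-Bayes).** *Fix a prior $\pi$ and $\eta>0$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$
\mathbb E_QL(v)\le\mathbb E_Q\hat L(v)+\frac{KL(Q\|\pi)+\log\frac1\delta}{\eta}+\frac{\eta}{2n}.
$$

Take $Q=N(w,\sigma^2I)$ and $\pi=N(0,s^2I)$. The divergence is $\|w\|^2/(2\sigma^2)$ when $s=\sigma$, and at least of order $m\log(s/\sigma)$ when $s\ge2\sigma$.

Closest to our question is the work of Dziugaite and Roy (2018). They show that maximizing the local entropy minimizes a PAC-Bayes bound whose prior is centered at the learned weights. They point out that this invalidates the bound, and they repair it by making the training differentially private.

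Flatness can also fail outright, both for ReLU networks (Wen et al., 2023) and for smooth convex losses (Schliserman et al., 2025). Positive results outside PAC-Bayes use additional structure. They assume specific models and data (Ding et al., 2024; Vardhan et al., 2026), or a fixed design and a regular rule for selecting the minimizer (Kharel et al., 2026), or they are stated through the geometry of the population loss (Muta and Imaizumi, 2026).

## 4 Polynomial Smoothness Assumptions

### 4.1 Assumption over the Model

Wang et al. (2018) assume that the loss is locally a convex quadratic up to a cubic remainder. We allow a Taylor expansion of any order, with no convexity, but require that the expansion of the model terminates.

**Definition 2 (Polynomial Model).** *The model has degree $D\ge1$ if for every $x$, the map $v\mapsto f(v,x)$ is a real polynomial of degree at most $D$, with coefficients measurable in $x$.*

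Examples include deep linear networks, matrix and tensor factorizations, networks with polynomial activations, and unnormalized linear attention. In each case $D$ does not depend on the width. We assume no bound on the coefficients or the inputs.

We also assume that $l(\cdot,y)$ is $M$-Lipschitz and that its sublevel sets are intervals. This covers the ramp loss and the clipped absolute, squared and logistic losses.

**Definition 3 (Output Deviation).** *For reference outputs $t\in\mathbb R^n$, let*

$$
d_t(v)=\Big(\frac1n\sum_i|f(v,x_i)-t_i|^2\Big)^{1/2},\qquad \hat L_t=\frac1n\sum_i l(t_i,y_i).
$$

If $t_i=f(w,x_i)$, then $\hat L_t=\hat L(w)$ and $d_t$ measures how much a perturbation changes the outputs. If $t_i=y_i$, then $d_t^2$ is the squared training error.

### 4.2 Connecting Small and Large Perturbations

Let $G$ be an $m\times k$ standard Gaussian matrix, and let $a$ be drawn from the uniform probability measure $\mu$ on the unit sphere $S\subset\mathbb R^k$, where $k\ge2$. Then $w+\sigma Ga\sim N(w,\sigma^2I)$. Random subspaces of this kind were used by Li et al. (2018) to measure intrinsic dimension. We let $a$ range over the complex sphere

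$$
X=\Big\{a\in\mathbb C^k:\ \sum_ja_j^2=1\Big\}.
$$

Every $a\in X$ can be written as $p\cosh V+iq\sinh V$, with $p,q$ real and orthonormal and $V=V(a)\ge0$. Thus $\|a\|^2=\cosh 2V(a)$ and $S=\{V=0\}$.

When $V(a)$ is large, the center $w$ can be absorbed into a small shift of $G$. The point $w+\sigma Ga$ then behaves like a point of a subspace chosen before seeing the data, where (1) applies. We need to carry the resulting inequality back to $S$.

Recall that a continuous function is *plurisubharmonic* (psh) if it is subharmonic along every complex curve. The logarithm of the norm of a nonvanishing polynomial map is psh. So are nonnegative combinations and continuous suprema of psh functions.

**Lemma 4.** *Let $\psi,\varphi$ be continuous psh functions on $X$, with $\varphi\le D'V+\mathrm{const}$ for some $D'>0$. Suppose $\psi\le\varphi$ on $\{V=T\}$, where $T>0$. Then for every $\tau\ge1$,*

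$$
\mu\{a\in S:\ \psi(a)>\varphi(a)+\tau D'T\}\le\tau^{-(k-1)}.
$$

This adapts a standard capacity estimate from pluripotential theory (see Kołodziej, 1998). Its value here is that the exceptional set is exponentially small in $k$.

Inequality (1) says nothing about an $\alpha$ fraction of the test inputs. These inputs change with $a$, and the outputs on them may be arbitrarily large. The next lemma handles this by writing a trimmed mean of logarithms as a difference of psh functions.

**Lemma 5.** *Let $P$ and $P_x$ be vector-valued polynomials of degree at most $D$ on $\mathbb C^k$, with $P_x$ measurable in $x$. Let $\alpha,T>0$ and $\theta\in(0,1]$. Suppose that*

$$
\mathbb P_x\big(\|P_x(a)\|>z\big)\le\alpha+\|P(a)\|^2/z^2\qquad\text{whenever } V(a)=T,\ z>0. \tag{2}
$$

*Then for all $a\in S$ outside a set of $\mu$-measure at most $(1+\theta/3)^{-(k-1)}$,*

$$
\mathbb E_x\min\big(1,M\|P_x(a)\|\big)\le 4\alpha/\theta+4Me^{(1+\theta)DT}\|P(a)\|.
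$$

## 5 Local Perturbations

### 5.1 A Prior Centered at the Solution

Given $w\in\mathbb R^m$, scales $0<\sigma\le s$ and $\theta\in(0,1]$, set

$$
\Lambda=\frac{2s}{\sigma},\qquad \kappa(K)=\frac{K\log(2nD)+\|w\|^2/s^2+\log(\Lambda/\delta)}{\theta^2n}.
$$

The first result says that overfitting weights are exponentially rare in every Gaussian neighborhood, whatever its center and size.

**Lemma 6.** *Under the assumptions of Section 4.1, with probability at least $1-\delta$ the following holds simultaneously for all $w,t,\sigma,s,\theta$ and all integers $K\ge1$. The inequality*

$$
L(v)\le\hat L_t+C\Big(M\Lambda^{(1+\theta)D}d_t(v)+\sqrt{\hat L_t\,\kappa(K)}+\kappa(K)\Big) \tag{3}
$$

*fails only on a set of $v$ whose $N(w,\sigma^2I)$-measure is at most $5e^{-K}$.*

A change of measure turns this into our main theorem.

**Theorem 7.** *Under the assumptions of Section 4.1, with probability at least $1-\delta$, simultaneously for all $w\in\mathbb R^m$, $t\in\mathbb R^n$, $0<\sigma\le s$, $\theta\in(0,1]$ and all posteriors $Q$ on $\mathbb R^m$,*

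$$
\mathbb E_QL(v)\le\hat L_t+C\Big(M\Lambda^{(1+\theta)D}\,\mathbb E_Qd_t(v)+\sqrt{\hat L_t\,\kappa}+\kappa\Big), \tag{4}
$$

*where $\kappa=\kappa\big(1+KL(Q\,\|\,N(w,\sigma^2I))\big)$ and $C$ is an absolute constant.*

All the quantities in the theorem may be chosen after training. The labels may be noisy, and $w$ need not be a minimum.

### 5.2 Tradeoff between Precision and Weight Norm

The scale $s$ is a free parameter, and the loss is never evaluated at that scale. At $s=\sigma$, the bound contains the familiar term $\|w\|^2/\sigma^2$. At $s=\max(\sigma,\|w\|)$, the weight norm enters $\kappa$ only through a logarithm. In exchange, the posterior must preserve the training outputs to a precision of about $\Lambda^{-D}$.

This exchange can be very favorable, since the KL cost of precision is typically logarithmic for each sharp direction. The posterior is arbitrary, so it may follow a curved valley, as it does in Section 2.

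## 6 On the Exponent and ReLU Networks

One may ask whether the factor $\Lambda^{(1+\theta)D}$, or the polynomial assumption, is an artifact of the proof. A single neuron shows that neither is.

Say that an activation $g$ *admits the exponent* $E\ge0$ if Theorem 7 holds for all models $f(v,x)=g(\langle v,x\rangle)$ with $\theta=1$, $\delta=1/2$, and $\Lambda^E$ in place of $\Lambda^{(1+\theta)D}$. Here $C$, and the value of $D$ inside $\kappa$, may depend on $g$ and $E$.

**Theorem 8.** *The activation $g(z)=z^D$ admits no exponent $E<D$. The ReLU and the sigmoid admit no exponent at all.*

By Theorem 7, $z^D$ admits every exponent $E>D$. Thus $D$ is the exact threshold.

## 7 Two Local Generalization Metrics

### 7.1 Local Entropy

For $\epsilon>0$, define

$$
\Phi(w)=-\log\mathbb E_{u\sim N(0,\sigma^2I)}\exp\big(-d_t(w+u)^2/\epsilon^2\big).
$$

For $t=y$ this is, up to an additive constant, the negative local entropy of Chaudhari et al. (2017) for the squared loss. Let $Q_w$ be the local Gibbs posterior, whose density relative to $N(w,\sigma^2I)$ is $\exp(\Phi(w)-d_t^2/\epsilon^2)$. Then

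$$
KL(Q_w\|N(w,\sigma^2I))+\mathbb E_{Q_w}d_t^2/\epsilon^2=\Phi(w).
$$

Both terms on the left are nonnegative, so Theorem 7 with $s=\max(\sigma,\|w\|)$ gives the following.

**Corollary 9.** *With probability at least $1-\delta$, for all $w,t,\sigma,\epsilon,\theta$,*

$$
\mathbb E_{Q_w}L(v)\le\hat L_t+C\Big(M\Lambda^{(1+\theta)D}\epsilon\sqrt{\Phi(w)}+\sqrt{\hat L_t\,\kappa}+\kappa\Big),
$$

*where $\Lambda=2\max(1,\|w\|/\sigma)$ and $\kappa=\big((\Phi(w)+1)\log(2nD)+\log(\Lambda/\delta)\big)/(\theta^2n)$.*

For polynomial models at low temperature, the objective of Entropy-SGD is therefore a valid certificate, with no privacy requirement.

### 7.2 Hessian Spectrum along the Valley

We finally return to the Hessian, its variation and the parameter scale. Let $t_i=f(w,x_i)$ and $F(v)=n^{-1/2}(f(v,x_i)-t_i)_{i\le n}$. Let $\lambda_1(v)\ge\lambda_2(v)\ge\cdots$ be the eigenvalues of the Gauss–Newton Hessian $\nabla F(v)^T\nabla F(v)$.

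**Corollary 10.** *With probability at least $1-\delta$, the following holds for all $w$, all $R,\lambda>0$ and all integers $1\le c<\min(m,n)$. Suppose that on the ball $\|v-w\|\le R$:*

1. *$\nabla F$ is $\rho$-Lipschitz in operator norm, and every $f(\cdot,x)$ is $M_f$-Lipschitz;*
2. *$\lambda_c(w)\ge16\max(\lambda,\,m\rho^2R^2)$;*
3. *$\lambda_{c+1}(v)\le\lambda$ whenever $d_t(v)\le2R\sqrt\lambda$.*

*Then, with $\Lambda=8\sqrt m\max(1,\|w\|/R)$,*

$$
L(w)\le\hat L(w)+MM_fR+C\Big(M\Lambda^{2D}R\sqrt\lambda+\sqrt{\hat L(w)\kappa}+\kappa\Big),\qquad
\kappa=\frac{c\log\frac{\lambda_1(w)}{\lambda}\log(2nD)+\log\frac\Lambda\delta}{n}.
$$

Compared with the bound of Wang et al. (2018), the number $c$ of large eigenvalues takes the place of $m$. Local convexity is not needed, and the bound applies to the unperturbed model. In return, the remaining eigenvalues must be polynomially small along the valley.

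## 8 Conclusion

For polynomial models, flatness in an arbitrarily small neighborhood controls generalization. The PAC-Bayes prior can be centered at the trained solution, and the cost of its location becomes a requirement on precision with optimal exponent $D$. For large $D$ this requirement is severe, and we make no claim that the bound is numerically useful for current networks. Theorem 8 shows that the requirement cannot be relaxed in general, and that ReLU and sigmoid networks need further assumptions.

## Appendix A. Proof of Lemma 4

The set $X$ is a closed complex submanifold of $\mathbb C^k$ of dimension $N=k-1$. A continuous psh function $\varphi$ on $X$ has a locally finite Monge–Ampère measure $\mathrm{MA}(\varphi)=(dd^c\varphi)^N$. This operator is homogeneous of degree $N$ and satisfies $\mathrm{MA}(\varphi_1+\varphi_2)\ge\mathrm{MA}(\varphi_1)$.

We use the comparison principle (Bedford and Taylor, 1982, Theorem 4.1; Bedford, 1982, Theorem 4.3 for complex spaces). Let $\Omega\subset X$ be open and relatively compact, and let $\varphi_1,\varphi_2$ be continuous psh functions with $\varphi_1\ge\varphi_2$ on $\partial\Omega$. Then

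$$
\int_{\Omega\cap\{\varphi_1<\varphi_2\}}\mathrm{MA}(\varphi_2)\le\int_{\Omega\cap\{\varphi_1<\varphi_2\}}\mathrm{MA}(\varphi_1). \tag{5}
$$

**The measure of $V$.** The facts in this step are known (Patrizio and Wong, 1991), and we include the argument. For real orthonormal $e,e'$ and the bilinear dot product,

$$
|(e+ie')\cdot a|\le\cosh V+\sinh V=\exp V,
$$

with equality at $e=p$, $e'=-q$. So $V$ is a continuous supremum of functions $\log|(e+ie')\cdot a|$, and is psh.

Off $S$, the function $V$ is smooth. It is also harmonic along the curves $\zeta\mapsto p\cos\zeta+q\sin\zeta$, on which it equals $|\mathrm{Im}\,\zeta|$. Hence $\mathrm{MA}(V)$ vanishes off $S$. By rotation invariance, $\mathrm{MA}(V)=\omega\mu$ for a finite constant $\omega$.

To see that $\omega>0$, apply (5) on $\{V<1\}$ with $\varphi_1=V$ and $\varphi_2=\|a\|^2/\cosh2$. The left side is a positive multiple of the volume of a nonempty open set.

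**The total mass of $\varphi$.** For $\iota,b>0$, apply (5) with $\varphi_1=(D'+\iota)V$ and $\varphi_2=\varphi+b$ on a sufficiently large sublevel set of $V$. Letting $b\to\infty$ and then $\iota\to0$ gives

$$
\int_X\mathrm{MA}(\varphi)\le D'^N\omega.
$$

**Comparison.** Apply (5) on $\{V<T\}$ with $\varphi_1=\varphi$ and $\varphi_2=\psi+\tau D'(V-T)$. The exceptional set $A$ of the lemma lies in $\{\varphi_1<\varphi_2\}$. Therefore

$$
(\tau D')^N\omega\,\mu(A)\le\int_A\mathrm{MA}(\varphi_2)\le\int_X\mathrm{MA}(\varphi)\le D'^N\omega.\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 5

Put $\gamma=\theta/3$ and $\beta_0=\alpha(1+1/\gamma)\le4\alpha/\theta$. We may assume $\beta_0<1$.

**Truncation.** For an integer $j\ge1$, let $\mathcal X_j$ be the set of $x$ for which all coefficients of $P_x$ have norm at most $j$. Define

$$
\xi(a,x)=\max\big(1/j,\ \|P_x(a)\|\mathbf 1_{x\in\mathcal X_j}\big),\qquad d(a)=\max\big(1/j,\ \|P(a)\|\big).
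$$

Then (2) holds with $\xi,d$ in place of $\|P_x\|,\|P\|$. It is inherited for $z\ge1/j$ and trivial for $z<1/j$. The functions $\log\xi(\cdot,x)$ and $\log d$ are psh and locally equicontinuous. Since $1\le\|a\|\le e^{V(a)}$, they lie between $-\log j$ and $DV+\mathrm{const}$, uniformly in $x$.

**Trimmed means.** Let $q_\beta(a)=\inf\{z:\mathbb P_x(\log\xi(a,x)>z)\le\beta\}$, which is nonincreasing in $\beta$. Let

$$
\Psi_\beta(a)=\int_0^\beta q_b(a)\,db=\sup\big\{\mathbb E_x[\chi(x)\log\xi(a,x)]:\ 0\le\chi\le1,\ \mathbb E\chi=\beta\big\}.
$$

The second expression shows that the $\Psi_\beta$ are psh and locally equicontinuous, with $\Psi_\beta\le\beta DV+\mathrm{const}$. Define

$$
\varphi=\log d+\frac{\gamma}{\alpha}\Psi_\alpha,\qquad
\psi=\sup_{\beta_0\le\beta\le1}\left[\frac{\Psi_\beta-\Psi_\alpha}{\beta-\alpha}+\frac{\gamma}{\alpha}\Psi_\alpha+\frac{\log(\beta-\alpha)-1}{2}\right].
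$$

The coefficient of $\Psi_\alpha$ in the bracket is $\gamma/\alpha-1/(\beta-\alpha)\ge0$. So $\psi$ and $\varphi$ are continuous and psh, and $\varphi\le(1+\gamma)DV+\mathrm{const}$.

On $\{V=T\}$, condition (2) gives $q_b\le\log d-\frac12\log(b-\alpha)$ for $b>\alpha$. Averaging over $b\in(\alpha,\beta)$ gives

$$
\frac{\Psi_\beta-\Psi_\alpha}{\beta-\alpha}\le\log d-\frac{\log(\beta-\alpha)-1}{2}.
$$

That is, $\psi\le\varphi$ on $\{V=T\}$.

**Transfer to $S$.** Apply Lemma 4 with $D'=(1+\gamma)D$ and $\tau=1+\gamma$, and note that $(1+\gamma)^2\le1+\theta$. Outside a set of the stated measure, for all $\beta\in[\beta_0,1)$,

$$
q_\beta\le\frac{\Psi_\beta-\Psi_\alpha}{\beta-\alpha}\le\log d+(1+\theta)DT+\frac{1-\log(\beta-\alpha)}{2}.
$$

Integrating over $\beta$, we obtain

$$
\mathbb E_x\min(1,M\xi)=\int_0^1\min(1,Me^{q_\beta})\,d\beta\le\beta_0+2\sqrt e\,Me^{(1+\theta)DT}d .
$$

This is the claimed inequality for the truncated functions. If the claimed inequality fails at $a$, then its truncated version fails at $a$ for all large $j$. Fatou's lemma completes the proof. $\blacksquare$

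## Appendix C. A Lemma about Polynomials and Their Derivatives

For a vector-valued polynomial $P$ of degree at most $D$ on $\mathbb C^m$ and $r>0$, define

$$
[P]_r(v)=\Big(\sum_{j=0}^D\frac{r^{2j}}{j!}\|\nabla^jP(v)\|^2\Big)^{1/2}\ \ge\ \|P(v)\|.
$$

This is the norm of $(r^j\nabla^jP/\sqrt{j!})_{j\le D}$, which is again a polynomial of degree at most $D$.

**Lemma 11.**

*(a) If $\|v-v'\|\le r/\sqrt D$, then $[P]_r(v')\le e\,[P]_r(v)$.*

*(b) If $P$ has real coefficients and $v\sim N(w,\sigma^2I)$, then $\mathbb P\big([P]_r(v)>2\|P(v)\|\big)\le CD^3r/\sigma$.*

*Proof.* (a) For a unit vector $\nu$,

$$
[\partial_\nu P]_r^2\le\sum_{j<D}\frac{r^{2j}}{j!}\|\nabla^{j+1}P\|^2\le\frac{D}{r^2}[P]_r^2.
$$

Now apply Grönwall's inequality on the segment from $v$ to $v'$.

(b) By translating and rescaling, assume $w=0$ and $\sigma=1$. Let $v'$ be an independent copy of $v$. We use an inequality of Kane (2011): every scalar polynomial $p$ of degree at most $D$ satisfies

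$$
\mathbb P\big(|\nabla p(v)\cdot v'|>z|p(v)|\big)\le CD^2/z. \tag{6}
$$

To verify it, consider the trigonometric polynomial $p(v\cos\phi+v'\sin\phi)$. Unless it vanishes identically, its logarithmic derivative has modulus at most $D+\sum_j|e^{i\phi}-\zeta_j|^{-1}$, with at most $2D$ roots $\zeta_j$. For $z\ge2D$, this exceeds $z$ only within distance $4D/z$ of a root. Averaging over $\phi$ and using rotation invariance gives (6), which is trivial for $z<2D$.

Now let $U$ be a real vector-valued polynomial of degree at most $D$. Put $p=\langle g,U\rangle$ for an independent standard Gaussian vector $g$, and $Y=\nabla p(v)\cdot v'$. Given $v$, we have $\mathbb EY^2=\|\nabla U\|^2$ and $\mathbb EY^4\le9\|\nabla U\|^4$. By the Paley–Zygmund and Chebyshev inequalities, the events $|Y|\ge\|\nabla U\|/2$ and $|p|\le6\|U\|$ both hold with conditional probability at least $\frac1{16}-\frac1{36}$. So (6) implies

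$$
\mathbb P(\|\nabla U\|>z\|U\|)\le CD^2/z.
$$

Apply this with $z=1/r$ to $U=\nabla^jP$ for each $j<D$. Except with probability $CD^3r$, we get $r^j\|\nabla^jP\|\le\|P\|$ for all $j$, and hence $[P]_r^2\le e\|P\|^2$. $\blacksquare$

## Appendix D. Proof of Lemma 6

The events below involve quantifiers over finitely many real parameters, so they are measurable for the completed measures.

**Step 1: the event on the sample.** For $v,v_0\in\mathbb C^m$ and $r>0$, write

$$
\Delta_r(v,v_0,x)=[f(\cdot,x)-f(v_0,x)]_r(v).
$$

Fix integers $k\ge2$ and $j\ge1$, and two real $m\times k$ matrices. Let $E$ be the complex span of their columns. Consider the events

$$
\{\Delta_r(v,v_0,x)>z\}\qquad\text{and}\qquad\{l(\mathrm{Re}f(v_0,x),y)>i/n\},
$$

for $v,v_0\in E$, $r,z>0$ and $i\in\{1,\dots,n\}$.

For a given $(x,y)$, the first event is determined by the sign of one polynomial of degree at most $2D$ in $8k+2$ real parameters. For each $i$, the second is determined by two such signs, because the sublevel sets of $l(\cdot,y)$ are intervals. So the family induces at most $(2nD)^{Ck}$ subsets on $2n$ points.

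Call the pair of matrices *typical* if (1) holds for this family with

$$
\alpha=C\,\frac{k\log(2nD)+j}{n}.
$$

By Section 3.1, a fixed pair is typical with probability at least $1-e^{-j}$ over the sample. Apply Fubini's theorem, Markov's inequality and a union bound. With probability at least $1-\delta$, for all $k$ and $j$,

$$
\text{the standard Gaussian measure of the atypical pairs is at most }4k^2j^2e^{-j}/\delta. \tag{7}
$$

We fix such a sample from now on.

**Step 2: parameters.** Given $w,t,\sigma,s,\theta,K$, set

$$
k=1+\lceil4K/\theta\rceil,\qquad T=\log\Lambda,\qquad r=\frac{\sigma e^{-K}}{CD^3},\qquad \eta=\min\Big(1,\frac{r}{\sqrt D\|w\|}\Big).
$$

Then $(1+\theta/3)^{-(k-1)}\le e^{-K}$ and $\sigma\cosh T\ge s$.

Let $F(v)=n^{-1/2}(f(v,x_i)-t_i)_{i\le n}$ and $\tilde d=[F]_r$. By Lemma 11(b),

$$
\tilde d(v)\le2d_t(v)\quad\text{except with probability $e^{-K}$ under }N(w,\sigma^2I). \tag{8}
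$$

**Step 3: absorbing the center.** We construct a set $\mathcal H\subset\mathbb R^k$ of at most $81^kC/\eta^2$ vectors, each of norm at most 4, with the following property. For every orthonormal pair $p,q$, some $h\in\mathcal H$ satisfies

$$
|h\cdot p-1|+|h\cdot q|\le\eta.
$$

Take a $\frac14$-net of $S$ with at most $9^k$ points, and choose net points $p',q'$ within $\frac14$ of $p,q$. For $h=b_1p'+b_2q'$, the system $h\cdot p=1$, $h\cdot q=0$ has a matrix within $\sqrt2/4$ of the identity. So it has a solution with $\|(b_1,b_2)\|\le2$. Round $b_1,b_2$ to multiples of $\eta/4$, and let $\mathcal H$ be the set of all vectors obtained in this way.

For a matrix $G$ and $h\in\mathcal H$, put $G^h=G+wh^T/(\sigma\cosh T)$. If $a=p\cosh T+iq\sinh T$, then

$$
\sigma G^ha=\sigma Ga+w\,\big(h\cdot p+i(h\cdot q)\tanh T\big).
$$

So for every $a$ with $V(a)=T$, there is $h\in\mathcal H$ with

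$$
\|w+\sigma Ga-\sigma G^ha\|\le r/\sqrt D. \tag{9}
$$

Call $(G_0,G)$ *good* if $(G_0^{h_0},G^h)$ is typical for all $h_0,h\in\mathcal H$. By Cauchy–Schwarz, shifting a set of standard Gaussian measure $\pi$ by a vector $W$ gives a set of measure at most $e^{\|W\|^2/2}\sqrt\pi$. Our shifts have $\|W\|^2\le32\|w\|^2/s^2$. So by (7), independent Gaussian matrices $G_0,G$ fail to be good with probability at most

$$
|\mathcal H|^2\,e^{16\|w\|^2/s^2}\big(4k^2j^2e^{-j}/\delta\big)^{1/2}.
$$

We have $\log(1/\eta)\le C+K+4\log D+\log\Lambda+\|w\|^2/s^2$. Hence this probability is at most $e^{-2K}$ for

$$
j=\big\lceil C\big(k+\log D+\|w\|^2/s^2+\log(\Lambda/\delta)\big)\big\rceil .
$$

With this choice, $1/n\le\alpha\le\alpha/\theta\le C\kappa(K)$.

**Step 4: a reference predictor.** Let $b(G)=\min_{V(a)=T}\tilde d(w+\sigma Ga)$. Let $b_*$ be an $e^{-K}$-quantile of $b(G)$, so that

$$
\mathbb P(b(G)<b_*)\le e^{-K}\le\mathbb P(b(G)\le b_*).
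$$

By Step 3 and Fubini's theorem, we can fix $G_0$ with $b(G_0)\le b_*$ such that $(G_0,G)$ is good except with probability $e^{-K}$ over $G$.

Let $a_0$ attain $b(G_0)$, choose $h_0$ for $a_0$ by (9), and put $v_0=\sigma G_0^{h_0}a_0$. Lemma 11(a) gives

$$
\|F(v_0)\|\le\tilde d(v_0)\le e\,b_*. \tag{10}
$$

Let $L_0$ and $\hat L_0$ be the test and training losses of the predictor $\mathrm{Re}f(v_0,\cdot)$. By (10), $\hat L_0\le\hat L_t+eMb_*$.

The point $v_0$ lies in the span of a typical pair. Averaging (1) over the levels $i/n$ and using concavity of the square root gives $L_0\le\hat L_0+\sqrt{\alpha L_0}+1/n$. Solving for $L_0$,

$$
L_0\le\hat L_t+C\Big(Mb_*+\sqrt{\alpha\hat L_t}+\alpha\Big). \tag{11}
$$

**Step 5: large perturbations.** Except with probability $2e^{-K}$ over $G$, the pair $(G_0,G)$ is good and $b(G)\ge b_*$. Fix such a $G$.

Let $V(a)=T$ and $v=w+\sigma Ga$, and let $v'=\sigma G^ha$ be given by (9). The root mean square of $\Delta_r(v',v_0,x_i)$ over the sample equals

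$$
[F-F(v_0)]_r(v')\le\tilde d(v')+\|F(v_0)\|\le2e\,\tilde d(v).
$$

Here we used Lemma 11(a), inequality (10), and $b_*\le b(G)\le\tilde d(v)$. Now apply Lemma 11(a), typicality and Chebyshev's inequality in turn:

$$
\mathbb P_x\big(\Delta_r(v,v_0,x)>z\big)\le\mathbb P_x\big(\Delta_r(v',v_0,x)>z/e\big)\le\alpha+\frac{8e^4\,\tilde d(v)^2}{z^2}.
$$

As functions of $a$, both $\Delta_r(v,v_0,x)$ and $\sqrt8e^2\tilde d(v)$ are norms of polynomials of degree at most $D$. So this is condition (2).

**Step 6: small perturbations.** Now let $a\sim\mu$ and $v=w+\sigma Ga$. By Lemma 5, except with probability $e^{-K}$ over $a$,

$$
L(v)-L_0\le\mathbb E_x\min\big(1,M\Delta_r(v,v_0,x)\big)\le4\alpha/\theta+CM\Lambda^{(1+\theta)D}\tilde d(v). \tag{12}
$$

Except with a further probability $e^{-K}$, we also have

$$
b_*\le\Lambda^{(1+\theta)D}\tilde d(v). \tag{13}
$$

This is trivial if $b_*=0$. Otherwise $F$ is a nonzero polynomial, so $\tilde d$ is positive everywhere. Then (13) follows from Lemma 4 with $\psi=\log b_*$, $\varphi(a)=\log\tilde d(w+\sigma Ga)$, $D'=D$ and $\tau=1+\theta/3$.

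Over $G$ and $a$ together, $v$ has the law $N(w,\sigma^2I)$. The exceptional probabilities in Step 5, (8), (12) and (13) sum to at most $5e^{-K}$. Outside these events, (8) and (11)–(13) give (3). $\blacksquare$

## Appendix E. Proof of Theorem 7

Work on the event of Lemma 6 and fix $w,t,\sigma,s,\theta$. Let $K(v)$ be the least integer $K\ge1$ for which (3) holds at $v$. It is finite because $L\le1$.

Under $N(w,\sigma^2I)$ we have $\mathbb P(K(v)>K)\le5e^{-K}$, so $\mathbb Ee^{K(v)/2}\le C$. The Donsker–Varadhan inequality then gives, for every $Q$,

$$
\mathbb E_QK(v)\le2KL(Q\|N(w,\sigma^2I))+C.
$$

Integrate (3) with $K=K(v)$ against $Q$. Since $\kappa(\cdot)$ is affine with nonnegative coefficients and the square root is concave, we obtain (4). $\blacksquare$

## Appendix F. Proof of Theorem 8

We use the familiar device of hiding the error in coordinates that the sample misses (compare Schliserman et al., 2025).

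Let $m=2n$, let $x$ be uniform on the standard basis vectors, and let $l(z,y)=\min(1,M|z|)$. Every sample leaves at least half of the coordinates unseen. For $b\ge1$ and $\gamma\in(0,1)$, choose

$$
t=0,\qquad\sigma=1,\qquad s=b/\gamma,\qquad Q=N(w,I),
$$

where $w_j=b$ on the unseen coordinates. The seen coordinates and $M$ depend on the activation.

- For $g(z)=z^D$, put $w_j=0$ and $M=b^{-D}$. Then $\mathbb E_Qd_t\le\sqrt{(2D-1)!!}$.
- For the ReLU or the sigmoid, put $w_j=-b$ and $M=2$. Since $0\le g(z)\le e^z$, we have $\mathbb E_Qd_t\le e^{1-b}$.

In both cases an unseen coordinate has loss 1 when $v_j\ge b$, so $\mathbb E_QL\ge1/4$.

On the other hand, $\hat L_t=0$, the divergence is zero, and $\|w\|^2/s^2\le2\gamma^2n$. As $n\to\infty$, the proposed bound is therefore at most

$$
C\big(M(2b/\gamma)^E\,\mathbb E_Qd_t+2\gamma^2+o(1)\big).
$$

The first term tends to zero as $b\to\infty$, for $E<D$ in the first case and for every $E$ in the second. Choose $\gamma$ small, then $b$ large, then $n$ large. The bound is then below $1/4$ for every sample, which is a contradiction. $\blacksquare$

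## Appendix G. Proof of Corollary 10

Put $a_1=\sqrt{\lambda_1(w)}$, $a_c=\sqrt{\lambda_c(w)}$, $b=\sqrt\lambda$ and $\sigma=R/(4\sqrt m)$. Condition 2 says that $b\le a_c/4$ and $\rho R\le a_c/(4\sqrt m)$.

Use the singular vectors of $\nabla F(w)$ as coordinates, and split $v-w=(u_1,u_2)$ and $F=(F_1,F_2)$ after the first $c$ entries. Then $\nabla F(w)$ is block diagonal, and its first block $\Sigma$ has smallest singular value $a_c$.

**The valley.** On the ball, the remainder $F_1-\Sigma u_1$ is $(a_c/4)$-Lipschitz and has norm at most $\rho R^2/2$. So for $\|u_2\|\le R/2$, the map $u_1\mapsto u_1-\Sigma^{-1}F_1$ is a $\frac14$-contraction of $\{\|u_1\|\le R/2\}$ into $\{\|u_1\|\le\sigma/2\}$. Its fixed point $h(u_2)$ is smooth and $\frac13$-Lipschitz, with $h(0)=0$. The function $F_1$ vanishes on the graph of $h$.

Consider the path $z\mapsto w+(h(zu_2),zu_2)$ for $z\in[0,1]$ and $u_2\ne0$. Its velocity $\tau$ satisfies $\|\tau\|\le2R/3$ and $\nabla F_1\tau=0$.

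Take a point of the path where $d_t\le2Rb$. Condition 3 and the Courant–Fischer theorem give a unit vector $\nu+\zeta\tau$, with $\nu\in\mathbb R^c\times\{0\}$ and $\zeta\in\mathbb R$, such that $\|\nabla F(\nu+\zeta\tau)\|\le b$. The first block gives $\frac34a_c\|\nu\|\le b$. Hence $\|\nu\|\le\frac13$ and $\|\nabla F_2\nu\|\le\frac14a_c\|\nu\|\le\frac b3$.

It follows that $\|\zeta\tau\|\ge\frac23$ and $\|\nabla F\,\zeta\tau\|\le\frac43b$. Therefore

$$
\|\nabla F\tau\|\le2b\|\tau\|\le\tfrac43Rb.
$$

Since $d_t(w)=0$, continuity shows that $d_t\le\frac43Rb$ along the whole path.

**The posterior.** Draw $u_2$ from $N(0,\sigma^2I)$ conditioned on $\|u_2\|\le R/2$, an event of probability at least $3/4$. Then draw $u_1$ uniformly from the cube $h(u_2)+[-\sigma b/a_1,\sigma b/a_1]^c$. Let $Q$ be the law of $w+(u_1,u_2)$.

The cube has radius at most $Rb/(4a_1)$, so $Q$ is supported in the ball. The operator norm of $\nabla F$ is at most $\frac54a_1$ there, so $d_t\le2Rb$ on the support of $Q$. Also $\|u_1\|\le\sigma(\frac12+\frac14\sqrt c)$, and the chain rule for the divergence gives

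$$
KL(Q\|N(w,\sigma^2I))\le\log\tfrac43+c\log\frac{a_1}{b}+Cc\le Cc\log\frac{\lambda_1(w)}{\lambda}.
$$

Finally, $L(w)\le\mathbb E_QL(v)+MM_fR$. Theorem 7 with $\theta=1$ and $s=\max(\|w\|,R)$ completes the proof. $\blacksquare$
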